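\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbb K}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\AD}{\textup{(B$_{\text{A-D}}$)}}
\newcommand{\BG}{\textup{(B$_{\text{G}}$)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of a Constraint under Subgradient Upper Bounds:\\ Exact Minimax Rates for Weakly Convex Functions\\ with Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
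\maketitle

\begin{abstract}
We determine the exact dimension-free oracle complexity of minimizing a $\sigma$-weakly convex function ($\sigma\ge0$) over a closed convex set $\X$, in the setting of a linear convergence theorem of Zhu, Zhao and Zhang. On $\X$, the function has quadratic growth with constant $\mu$, and its subgradients are bounded by $L>\mu$ times the distance to the solution set. Let $\gamma=1-\sqrt{(1-\mu/L)(1+\sigma/L)}$. If $\gamma>0$, the optimal factor per query for the expected squared distance is $(1-\gamma)^2$ when $\X$ is the whole space, and $1-\gamma^2$ for the worst $\X$. Thus a constraint can square the complexity, from order $L/\mu$ to order $(L/\mu)^2$ for convex functions. The hard set is an explicit polytope known to the algorithm, and the lower bounds hold for randomized algorithms with any local oracle. The projected subgradient method with a constant stepsize attains both rates. If $\gamma\le0$, no dimension-free progress is possible. We also find the exact rates when the squared subgradient norm is bounded by a multiple of the objective gap.
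\end{abstract}

\noindent{\bf Keywords:} weakly convex optimization, subgradient upper bounds, quadratic growth, convex constraints, oracle lower bounds.

\noindent{\bf MSC Classification:} 90C26, 90C25, 90C60, 68Q25.

\section{Introduction}
The subject of this paper is the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\X}\ \varphi(x):=f(x)+r(x),
\end{equation}
where $\X\subseteq\R^d$ is closed and convex, and $f,r:\R^d\to\R$ are weakly convex with moduli $\rho,\eta\ge0$. Then $\varphi$ is weakly convex with modulus $\sigma=\rho+\eta$. We write $\X^*\ne\emptyset$ for the solution set and $\varphi^*$ for the optimal value. Two basic methods for \eqref{eq:P}, both started at $x^0\in\X$, are
\begin{align*}
\text{(Prox-SubGrad)}\quad&x^{k+1}=\arg\min_{x\in\X}\Big\{\ip{g^k}{x}+r(x)+\tfrac1{2\alpha}\|x-x^k\|^2\Big\},&&g^k\in\partial f(x^k),\\
\text{(Proj-SubGrad)}\quad&x^{k+1}=\proj_\X(x^k-\alpha g^k),&&g^k\in\partial\varphi(x^k).
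\end{align*}
Zhu, Zhao and Zhang \cite{ZZZ} analyze Prox-SubGrad under a family of subgradient upper bounds that replace Lipschitz continuity. For linear convergence with a constant stepsize \cite[Theorem 4.4(i)(1)--(2)]{ZZZ}, they assume the quadratic growth condition
\begin{equation}\label{eq:QG}
\varphi(x)-\varphi^*\ge\tfrac\mu2\dist^2(x,\X^*),\qquad x\in\X,
\end{equation}
with $\mu>\rho+2\eta$. They also assume that the subgradients at points of $\X$ satisfy either $\|g\|\le L\dist(x,\X^*)$ or $\|g\|^2\le2L[\varphi(x)-\varphi^*]$. Under the first bound, their proof contracts the squared distance by at best
\begin{equation}\label{eq:old}
1-\frac{(\mu-\rho-2\eta)^2}{8L^2}
\end{equation}
per step. The second bound is handled by reduction to the first.

We ask how far the restriction on $\mu$ can be relaxed, and whether the square in \eqref{eq:old} is necessary. The second answer turns out to depend on the set $\X$.

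\subsection{Motivating examples}
The hypotheses above are imposed on $\X$ only. Two examples show why this is the useful formulation.

{\tt Example 1 (underdetermined least squares).} Let $\varphi(x)=\frac12\|A(x-\bar x)\|^2$ with $A$ a wide matrix, and let $\X$ be an $\ell_1$-ball with the sparse vector $\bar x$ on its boundary. Quadratic growth away from $\bar x$ fails on $\R^d$, but it can hold on $\X$. The best $L$ likewise involves feasible directions only. Restricted conditions of this kind are standard in statistics \cite{ANW}.

{\tt Example 2 (quartic phase retrieval).} The loss $\sum_i(\ip{a_i}{x}^2-\ip{a_i}{\bar x}^2)^2$ satisfies $\|\nabla\varphi(x)\|\le L\dist(x,\X^*)$, for some $L$, on any compact convex set containing $\bar x$. No such bound holds on $\R^d$, where the gradient grows cubically.

\subsection{Related literature}
The two subgradient bounds are special cases of conditions used by Asi and Duchi \cite{AsiD} and Grimmer \cite{Gr}. Linear convergence for weakly convex functions is also studied in \cite{DDMP} under sharpness, and in \cite{LDZ} for proximal point methods. Li and Pan \cite{LP} prove a lower bound for finding approximately stationary points of Lipschitz weakly convex functions.

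Three works on \emph{unconstrained} problems are closest to ours. Guille-Escuret et al.~\cite{GGIM} consider differentiable functions with $\ip{\nabla\varphi(x)}{x-x^*}\ge\nu\|x-x^*\|^2$ and $\|\nabla\varphi(x)\|\le L\|x-x^*\|$. They show that the factor $1-\nu^2/L^2$ is exactly optimal for deterministic methods. Their class imposes no convexity or weak convexity. Goujaud, Taylor and Dieuleveut \cite{GTD} consider convex functions with $\varphi-\varphi^*\le\frac L2\dist^2(\cdot,\X^*)$. They obtain the optimal $O(1/N)$ rate after $N$ queries, and their one-step inequality gives the factor $1-\mu/L$ under \eqref{eq:QG}. Wang \cite{Wang} finds the exact rate of subgradient-span methods for Lipschitz convex functions with an error bound.

Our upper bounds adapt the calculations of \cite{GGIM,GTD}. Our unconstrained hard function follows Wang's idea of concealing the growth function beneath a maximum of less informative pieces. Randomized algorithms are handled by the robust chain argument of \cite{WS,CDHS}. The main new element is the constrained construction. For the classical Lipschitz and smooth convex classes, a known convex constraint does not increase the order of the dimension-free complexity \cite{NY,Nes}. We know of no earlier result showing that it does so under subgradient upper bounds.

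\subsection{Main contributions and outline of the paper}
Let $0<\mu<L$, $\sigma\ge0$, and $\gamma=1-\sqrt{(1-\mu/L)(1+\sigma/L)}$. For $\gamma>0$, we prove that the minimax expected squared distance after $N$ queries, from initial distance at most one, is exactly $q^N$ with $q$ as in Table~\ref{tab}. The dimension may grow with $N$. The algorithm may be randomized, may query infeasible points, and knows $\X$ and $\varphi^*$.

\begin{table}[h]
\centering
\caption{The exact minimax factor $q$ when $\gamma>0$}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Subgradient upper bound on $\X$ & $\X=\R^d$ & Worst closed convex $\X$\\
\midrule
\AD: $\|g\|\le L\dist(x,\X^*)$ & $(1-\gamma)^2$ & $1-\gamma^2$\\
\BG: $\|g\|^2\le2L[\varphi(x)-\varphi^*]$ & $(1-\gamma)^2$ & $1-\gamma^2L/\mu$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \emph{A constraint can square the complexity.} Take $\sigma=0$ and $L/\mu\to\infty$. Under \AD, reducing the squared distance by the factor $e$ takes asymptotically $L/\mu$ queries on $\R^d$ and $4(L/\mu)^2$ on the worst $\X$. So in the convex case the iteration count implied by \eqref{eq:old} can asymptotically be halved, and no more. Under \BG\ the constrained cost is only $4L/\mu$, although the two conditions are equivalent up to a change of constants \cite[Proposition 3.3(iv)]{ZZZ}.
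\item \emph{The exact threshold.} The hypothesis $\mu>\rho+2\eta$ can be replaced by $\gamma>0$, that is, $\mu>L\sigma/(L+\sigma)$. Prox-SubGrad converges linearly in this whole range. Outside it, no algorithm guarantees dimension-free progress.
\item \emph{Convex problems without quadratic growth.} Under \AD, the optimal rate for the objective gap deteriorates from $1/N$ on $\R^d$ to $1/\sqrt N$ on the worst $\X$.
\end{itemize}
The hard set can be a non-regular simplex, or a polytope of dimension polynomial in $N$. We do not claim that the slowdown occurs for particular sets such as balls or boxes.

Sections~\ref{sec:pre} and~\ref{sec:sub} set up the problem classes. Section~\ref{sec:up} proves the upper bounds and Section~\ref{sec:low} the lower bounds. Section~\ref{sec:sto} treats stochastic subgradients. Two technical proofs are placed in the appendices.

\section{Preliminaries}\label{sec:pre}
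\subsection{Weak convexity and subdifferentials}
A function $\varphi:\R^d\to\R$ is $\sigma$-weakly convex if $\varphi+\frac\sigma2\|\cdot\|^2$ is convex. We also allow $\sigma<0$, which means strong convexity. The subdifferential $\partial\varphi(x)$ consists of the vectors $g$ such that
\begin{equation}\label{eq:wc}
\varphi(y)\ge\varphi(x)+\ip g{y-x}-\tfrac\sigma2\|y-x\|^2\qquad\text{for all }y\in\R^d.
\end{equation}
In particular, it does not include the normal cone of $\X$. A finite maximum of $\sigma$-weakly convex functions is $\sigma$-weakly convex. Where the active functions are differentiable, its subdifferential is the convex hull of their gradients.

If $\psi:\R\to[0,\infty)$ has a Lipschitz derivative and $\psi''\le L$ almost everywhere, then
\begin{equation}\label{eq:self}
\psi'(s)^2\le2L\psi(s),
\end{equation}
because $0\le\psi(s-\psi'(s)/L)\le\psi(s)-\psi'(s)^2/(2L)$.

\subsection{Algorithms and oracles}
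An \emph{$N$-query algorithm} is given $\X$, $x^0$, $\varphi^*$ and the class parameters. It makes $N$ adaptive, possibly randomized queries at arbitrary points of $\R^d$, and returns $\hat x\in\R^d$. Its computation is unrestricted.

In the lower bounds, the oracle returns the germ of $\varphi$ at the query point. Two functions therefore give the same answer exactly when they agree near that point. The germ determines the value, the full subdifferential and all existing derivatives. In the upper bounds on the distance, one subgradient per query suffices.

\section{Subgradient upper bounding conditions}\label{sec:sub}
From now on $0<\mu<L$ and $\sigma\ge-\mu$.

\begin{definition}[Admissible functions]
A $\sigma$-weakly convex $\varphi:\R^d\to\R$ is \emph{admissible on $\X$} under \AD\ or \BG\ if $\X^*\neq\emptyset$, \eqref{eq:QG} holds, and for all $x\in\X$ and $g\in\partial\varphi(x)$ we have, respectively,
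\[
\AD\quad\|g\|\le L\dist(x,\X^*),\qquad\qquad\BG\quad\|g\|^2\le2L[\varphi(x)-\varphi^*].
\]
\end{definition}
In the notation of \cite{ZZZ}, this means $\kappa^\varphi_{gQG}=2/\mu$, $c_9=L$, $c_{11}=2L$ and $c_{10}=c_{12}=0$. Put
\[
\theta=\sqrt{\frac{L-\mu}{L+\sigma}},\qquad
\nu=L-\sqrt{(L-\mu)(L+\sigma)},\qquad\gamma=\frac\nu L,\qquad
\Lambda=\begin{cases}L&\text{under \AD},\\ \sqrt{L\mu}&\text{under \BG}.\end{cases}
\]
Then $0<\theta\le1$ and $\nu=L-(L+\sigma)\theta\le\mu<\Lambda$. Using $(L+\sigma)\theta^2=L-\mu$, one checks that
\begin{equation}\label{eq:id}
L(1-\theta)^2+\sigma\theta^2=\mu-2\theta\nu .
\end{equation}

\subsection{Consequences of the subgradient upper bounds}
\begin{proposition}[Quadratic upper bound]\label{prop:upper}
If $\varphi$ is admissible under either condition, then $\varphi(y)-\varphi^*\le\frac L2\|y-x^*\|^2$ for all $y\in\X$ and $x^*\in\X^*$. In particular, \BG\ implies \AD\ with the same $L$.
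\end{proposition}
\begin{proof}
The function $w(t)=\varphi(x^*+t(y-x^*))-\varphi^*$ is nonnegative and Lipschitz on $[0,1]$. Wherever $w$ is differentiable, \eqref{eq:wc} gives $w'(t)=\ip g{y-x^*}$ for every subgradient $g$ at the corresponding point. Under \AD, integrate $w'(t)\le Lt\|y-x^*\|^2$. Under \BG, integrate $(\sqrt{w+a})'\le\sqrt{L/2}\,\|y-x^*\|$ and let $a\downarrow0$.
\end{proof}

\begin{lemma}[Location of a subgradient]\label{lem:loc}
Let $\varphi$ be admissible, $x\in\X$ and $g\in\partial\varphi(x)$. Let $x^*\in\X^*$ be nearest to $x$, and put $z=x-x^*$ and $\Delta=\varphi(x)-\varphi^*-\frac\mu2\|z\|^2\ge0$. Then:
\begin{itemize}
\item[\rm(i)] $\|g\|^2\le\Lambda^2\|z\|^2+2L\Delta$;
\item[\rm(ii)] $\ip gz\ge\nu\|z\|^2+\Delta$;
\item[\rm(iii)] if $\X=\R^d$, then $\|g-Lz\|\le(L-\nu)\|z\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is immediate from the definitions. By \eqref{eq:wc} and Proposition~\ref{prop:upper},
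\begin{equation}\label{eq:test}
\tfrac L2\|w\|^2\ge\tfrac\mu2\|z\|^2+\Delta+\ip g{w-z}-\tfrac\sigma2\|w-z\|^2\qquad\text{whenever }x^*+w\in\X .
\end{equation}
Taking $w=(1-\theta)z$ and using \eqref{eq:id} gives $\theta\ip gz\ge\theta\nu\|z\|^2+\Delta$, which proves (ii).

If $\X=\R^d$, we may take $w=(g+\sigma z)/(L+\sigma)$. This gives
\[
\|g+\sigma z\|^2-2(L+\sigma)\ip gz\le(\sigma-\mu)(L+\sigma)\|z\|^2.
\]
The left side equals $\|g-Lz\|^2-(L^2-\sigma^2)\|z\|^2$. Hence $\|g-Lz\|^2\le(L-\mu)(L+\sigma)\|z\|^2$.
\end{proof}

The test point for (ii) lies on the segment $[x^*,x]$ and is always feasible. The test point for (iii) need not be. Section~\ref{sec:low} shows that on a general $\X$, no algorithm can obtain a better rate than (i) and (ii) give.

\section{Convergence analysis}\label{sec:up}
\subsection{Linear convergence of Proj-SubGrad}
\begin{theorem}\label{thm:up}
Let $\gamma>0$ and let $\varphi$ be admissible on $\X$. Then Proj-SubGrad satisfies $\dist^2(x^{k+1},\X^*)\le q\dist^2(x^k,\X^*)$ in the following cases:
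\begin{itemize}
\item[\rm(i)] $\X$ is any closed convex set, $\alpha=\nu/\Lambda^2$, and $q=1-\nu^2/\Lambda^2$;
\item[\rm(ii)] $\X=\R^d$, $\alpha=1/L$, and $q=(1-\gamma)^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:loc} at $x=x^k$. The projection is nonexpansive, so $\dist(x^{k+1},\X^*)\le\|z-\alpha g\|$. In case (i) we have $\alpha L\le\nu/\mu\le1$, and therefore
\[
\|z-\alpha g\|^2\le(1-2\alpha\nu+\alpha^2\Lambda^2)\|z\|^2-2\alpha(1-\alpha L)\Delta\le q\|z\|^2.
\]
Case (ii) is Lemma~\ref{lem:loc}(iii).
\end{proof}

\subsection{Linear convergence of Prox-SubGrad}
\begin{theorem}\label{thm:prox}
In \eqref{eq:P}, let $\varphi$ be admissible with $\sigma=\rho+\eta$, and let $\gamma>0$. Then Prox-SubGrad with $1/\alpha=\eta+\Lambda^2/(\theta\nu)$ satisfies
\[
\dist^2(x^{k+1},\X^*)\le(1-\theta\nu^2/\Lambda^2)\dist^2(x^k,\X^*).
\]
\end{theorem}
\begin{proof}
Put $\beta=\Lambda^2/(\theta\nu)\ge L$, $x=x^k$, and $g=g^k+h\in\partial\varphi(x)$ for some $h\in\partial r(x)$. The function
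\[
m(y)=f(x)+\ip{g^k}{y-x}+r(y)+\tfrac{\eta+\beta}2\|y-x\|^2
\]
is $\beta$-strongly convex, and $x^{k+1}$ minimizes it on $\X$. Weak convexity of $r$ and of $f$ gives, respectively, $m(y)\ge\varphi(x)-\|g\|^2/(2\beta)$ and $m(y)\le\varphi(y)+\frac{\sigma+\beta}2\|y-x\|^2$. Thus, for $y\in\X$,
\[
\tfrac\beta2\|y-x^{k+1}\|^2\le\varphi(y)-\varphi(x)+\tfrac{\sigma+\beta}2\|y-x\|^2+\tfrac1{2\beta}\|g\|^2 .
\]
In the notation of Lemma~\ref{lem:loc}, take $y=(1-\theta)x+\theta x^*$. Then $\|y-x^{k+1}\|^2\ge\theta\|x^{k+1}-x^*\|^2-\theta(1-\theta)\|z\|^2$. Proposition~\ref{prop:upper} and \eqref{eq:id} now yield
\[
\|x^{k+1}-x^*\|^2\le\Big(1-\frac{2\nu}\beta\Big)\|z\|^2-\frac{2\Delta}{\beta\theta}+\frac{\|g\|^2}{\beta^2\theta}.
\]
By Lemma~\ref{lem:loc}(i) and $\beta\ge L$, the right side is at most $(1-\theta\nu^2/\Lambda^2)\|z\|^2$.
\end{proof}
Since $\gamma>0$ implies $\theta>1-\mu/L$, the extra factor $\theta$ tends to one as $L/\mu\to\infty$.

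\section{Lower bound analysis}\label{sec:low}
The substitution $\varphi\mapsto R^2\varphi(\cdot/R)$, $\X\mapsto R\X$ preserves admissibility. We therefore normalize the initial distance to one.

\subsection{A tree of directions}
Fix $N\ge1$, $\tau\in(0,1)$ and a prime $p$. Let $n=N+1$ and $\Omega=\mathbb F_p^n$. Split $\R^d$ into orthogonal blocks $E_1,\dots,E_n$, and write $x_{[i]}$ for the component of $x$ in $E_i$. For $\omega\in\Omega$ we need unit vectors $v_i(\omega)\in E_i$ that depend only on $\omega_{\le i}=(\omega_1,\dots,\omega_i)$ and satisfy:
\begin{itemize}
\item[(V1)] $\ip{v_i(\omega)}{v_i(\omega')}=0$ if $\omega_{\le i-1}=\omega'_{\le i-1}$ and $\omega_i\ne\omega'_i$;
\item[(V2)] $0\le\ip{v_i(\omega)}{v_i(\omega')}\le N/p$ if $\omega_{\le i}\ne\omega'_{\le i}$.
\end{itemize}
There are two convenient choices.

The \emph{orthonormal choice} gives every nonempty prefix its own coordinate vector, so $d=p+\dots+p^n$.

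The \emph{polynomial choice} has $E_i=\R^{\mathbb F_p\times\mathbb F_p}$, so $d=np^2$. Here $v_i(\omega)$ is $p^{-1/2}$ times the indicator of the graph of $a\mapsto\sum_{l\le i}\omega_la^{i-l}$. Polynomials that differ by a nonzero constant have disjoint graphs, which gives (V1). Distinct polynomials of degree at most $N$ agree in at most $N$ points, which gives (V2). These vectors come from \cite{KS,DeV}, and indexing them by prefixes is the idea behind tree codes \cite{Sch}.

Define positive weights by
\[
W_i=(1-\tau)^{i-1}\ \ (i\le n),\qquad t_i^2=\tau W_i\ \ (i\le N),\qquad t_n^2=W_n,
\]
so that $\sum_{i\ge j}t_i^2=W_j$. The hidden minimizer is the unit vector $x^*_\omega=\sum_it_iv_i(\omega)$. Given $\omega$, we use the coordinates
\[
s_i=s_i(x)=\ip x{v_i(\omega)}/t_i,\qquad x_\perp=x-\textstyle\sum_it_is_iv_i(\omega).
\]
They satisfy
\begin{equation}\label{eq:coord}
\|x\|^2=\|x_\perp\|^2+\textstyle\sum_it_i^2s_i^2,\qquad\|x-x^*_\omega\|^2=\|x_\perp\|^2+\sum_it_i^2(1-s_i)^2 .
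\end{equation}
For $B\ge1$, let $\K_B=\{x:\|x_{[i]}\|\le Bt_i\text{ for all }i\}$. This closed set lies in the ball of radius $B$.

\begin{definition}[Chains]
Let $B\ge1$ and $0<\delta<1$. A family $(\varphi_\omega)_{\omega\in\Omega}$ is a \emph{$(B,\delta)$-chain} if there are a function $\Gamma$ independent of $\omega$, and functions $\Phi_{j,\omega}$ ($1\le j\le N$) depending on $\omega$ only through $\omega_{\le j}$, such that:
\begin{itemize}
\item[(C1)] $\varphi_\omega=\Gamma$ outside $\K_B$;
\item[(C2)] if $x\in\K_B$ and $|s_i(x)|<\delta$ for all $i\ge j$, then $\varphi_\omega=\Phi_{j,\omega}$ near $x$.
\end{itemize}
\end{definition}

With high probability, a chain discloses at most one new entry of $\omega$ per query. The resulting bound is proved in Appendix~\ref{app:chain}.

\begin{lemma}[Chain lemma]\label{lem:chain}
Let $(\varphi_\omega)$ be a $(B,\delta)$-chain, $\zeta\in(0,1)$, and $p\ge n^2B^2/(\zeta\delta^2)$. For every $N$-query algorithm whose input does not depend on $\omega$, there is an $\omega$ with $\E\|\hat x-x^*_\omega\|^2\ge(1-\zeta)(1-\tau)^N$.
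\end{lemma}

\subsection{The lower bound with constraints}
The feasible set is the convex hull of all nodes of the tree:
\begin{equation}\label{eq:X}
\X=\operatorname{conv}\Big\{\sum_{i\le k}t_iv_i(\omega'):\ \omega'\in\Omega,\ 0\le k\le n\Big\}.
\end{equation}
It contains $x^0=0$ and every $x^*_\omega$, and it does not depend on the hidden $\omega$. With the orthonormal choice it is a full-dimensional simplex. Its key property is that a feasible point cannot be much further along a later direction than along an earlier one.

\begin{lemma}[Ordering on $\X$]\label{lem:order}
We have $\X\subseteq\K_1$. Moreover, for every $\omega\in\Omega$, $x\in\X$ and $j\le i$,
\[
0\le s_i(x)\le1,\qquad s_i(x)\le s_j(x)+N/p .
\]
\end{lemma}
\begin{proof}
All the conditions are convex in $x$, so it suffices to check the points listed in \eqref{eq:X}. These lie in $\K_1$, and have $s_i=\ip{v_i(\omega')}{v_i(\omega)}\in[0,1]$ for $i\le k$ and $s_i=0$ for $i>k$. If $i\le k$ and $\omega'_{\le i}=\omega_{\le i}$, then $s_j=s_i=1$. Otherwise $s_i\le N/p$ by (V2).
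\end{proof}

We also need a scalar function for which Lemma~\ref{lem:loc}(ii) is nearly tight. It is constructed in Appendix~\ref{app:profile}.

\begin{lemma}[Profile]\label{lem:profile}
Let $\gamma>0$ and $0<\delta<1$. There are $\tilde\nu\in[\nu,\nu+(\mu+\sigma)\delta]$ and $H:\R\to[0,\infty)$ with Lipschitz derivative such that:
\begin{itemize}
\item[\rm(i)] $-\sigma\le H''\le L$ almost everywhere, and $H(1)=0$;
\item[\rm(ii)] $H(s)=\frac\mu2-\tilde\nu s+\frac\mu2s^2$ for $s\le\delta$;
\item[\rm(iii)] $H(s)\ge\frac\mu2(1-s)^2$ for $s\in[0,1]$;
\item[\rm(iv)] $H'(s)^2\le2LH(s)\le L^2(1-s)^2$ for all $s$.
\end{itemize}
\end{lemma}

\begin{theorem}[Lower bound on a known polytope]\label{thm:con}
Let $\sigma\ge-\mu$ and $\gamma>0$, and fix one of \AD, \BG. Let $N\ge1$, $\zeta\in(0,1)$ and $\nu^2/\Lambda^2<\tau<1$. Put
\[
M=L+|\sigma|,\qquad\varepsilon=\frac{\Lambda\sqrt\tau-\nu}{9M},\qquad\delta=\frac{\tau\varepsilon^2}6,
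\]
and let $\X$ be the polytope \eqref{eq:X} for a prime $p\ge4n^2/(\zeta\delta^2)$. Then, for every $N$-query algorithm, there is an admissible $\varphi$ on $\X$ with $\varphi^*=0$, $\dist(0,\X^*)=1$, and
\[
\E\dist^2(\hat x,\X^*)\ge(1-\zeta)(1-\tau)^N .
\]
\end{theorem}

The idea is as follows. At the node $\sum_{i<j}t_iv_i(\omega)$, the negative gradient of the function $F$ below points straight at $x^*_\omega$. We add an affine function $\ell_j$ that moves all of this slope onto the single direction $v_j$, which lengthens the gradient by a factor of about $1/\sqrt\tau$. Such a gradient would be too long near $x^*_\omega$. Lemma~\ref{lem:order} ensures that, inside $\X$, it occurs only far enough away.

\begin{proof}
Note that $0<\varepsilon<1/9$ and $N/p\le\delta\le\varepsilon^2$. Take $H$ and $\tilde\nu$ from Lemma~\ref{lem:profile}. For $\omega\in\Omega$, write $v_i=v_i(\omega)$ and define
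\begin{align*}
F(x)&=\tfrac\mu2\|x_\perp\|^2+\sum_{i=1}^nt_i^2H(s_i),\\
\ell_j(x)&=\tilde\nu\Big[\sum_{i\ge j}t_i^2s_i-W_j\big((1+\varepsilon)s_j-\varepsilon^2\big)\Big],\qquad1\le j\le N,\\
\Gamma(x)&=\tfrac\mu2\|x\|^2+C\big(m(x)-2\big),\qquad m(x)=\max_i\|x_{[i]}\|^2/t_i^2,\\
\varphi_\omega&=\max\{\Gamma,\ F,\ F+\ell_1,\dots,F+\ell_N\}.
\end{align*}
The constant $C>\mu$ is chosen in Step 1. Every piece is $\sigma$-weakly convex, since $\mu\ge-\sigma$ and $H''\ge-\sigma$. Hence so is $\varphi_\omega$.

\smallskip\noindent\emph{Step 1: the piece $\Gamma$.}
The functions $F$ and $F+\ell_j$ are at most $C_0(1+\|x\|^2)$, with $C_0$ independent of $\omega$. Outside $\K_2$ we have $m(x)>4$ and $m(x)\ge\|x\|^2$, so $m(x)-2\ge(1+\|x\|^2)/4$. Taking $C\ge4C_0$ gives (C1) with $B=2$. On $\X\subseteq\K_1$ we have $\Gamma\le\mu/2-C<0\le F$, so $\Gamma$ is inactive there.

\smallskip\noindent\emph{Step 2: quadratic growth.}
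At $x^*_\omega$ all $s_i$ equal one, so $F=0$ and $\ell_j=\tilde\nu W_j(\varepsilon^2-\varepsilon)<0$. Thus $\varphi_\omega(x^*_\omega)=0$. On $\X$, Lemmas~\ref{lem:order} and~\ref{lem:profile}(iii) give $\varphi_\omega(x)\ge F(x)\ge\frac\mu2\|x-x^*_\omega\|^2$. So $\X^*=\{x^*_\omega\}$, $\varphi^*=0$, and \eqref{eq:QG} holds.

\smallskip\noindent\emph{Step 3: the subgradient upper bound.}
Fix $x\in\X$. It suffices to bound the gradient of each active piece. By Lemma~\ref{lem:profile}(iv),
\[
\|\nabla F(x)\|^2=\mu^2\|x_\perp\|^2+\textstyle\sum_it_i^2H'(s_i)^2\le2LF(x)\le L^2\|x-x^*_\omega\|^2,
\]
which settles the piece $F$ under both conditions.

Suppose that $F+\ell_j$ is active. Then $\ell_j(x)\ge0$, while Lemma~\ref{lem:order} gives
\[
\ell_j(x)\le\tilde\nu W_j(\delta+\varepsilon^2-\varepsilon s_j).
\]
Hence $s_j\le2\varepsilon$. A second use of Lemma~\ref{lem:order} gives
\begin{equation}\label{eq:far}
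0\le s_i\le3\varepsilon\qquad\text{for all }i\ge j.
\end{equation}
Since $W_j/t_j=\sqrt{W_j/\tau}$, we have the orthogonal decomposition
\begin{gather*}
\nabla(F+\ell_j)(x)=\mu x_\perp+\sum_{i<j}t_iH'(s_i)v_i+w,\\
w=\sum_{i\ge j}t_i\big(H'(s_i)+\tilde\nu\big)v_i-(1+\varepsilon)\tilde\nu\sqrt{W_j/\tau}\;v_j .
\end{gather*}
From $H'(0)=-\tilde\nu$, $|H''|\le M$ and \eqref{eq:far}, we get $|H'(s_i)+\tilde\nu|\le3M\varepsilon$ for $i\ge j$. Also $(1+\varepsilon)\tilde\nu\le(1+\varepsilon)(\nu+M\varepsilon)\le\nu+3M\varepsilon$. By the definition of $\varepsilon$, and because $M\ge\Lambda$,
\[
\frac{\|w\|}{\sqrt{W_j}}\le\frac{\nu+6M\varepsilon}{\sqrt\tau}=\Lambda-\frac{3M\varepsilon}{\sqrt\tau}\le\Lambda(1-3\varepsilon).
\]
Combining this with \eqref{eq:far} gives
\[
\|\nabla(F+\ell_j)(x)\|^2\le\mu^2\|x_\perp\|^2+\sum_{i<j}t_i^2H'(s_i)^2+\Lambda^2\sum_{i\ge j}t_i^2(1-s_i)^2 .
\]
If $\Lambda=L$, Lemma~\ref{lem:profile}(iv) bounds the right side by $L^2\|x-x^*_\omega\|^2$. If $\Lambda^2=L\mu$, parts (iii) and (iv) bound it by $2LF(x)\le2L\varphi_\omega(x)$. So $\varphi_\omega$ is admissible.

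\smallskip\noindent\emph{Step 4: property {\rm(C2)}.}
Fix $j\le N$, and work on the open set where $|s_i|<\delta$ for all $i\ge j$. For $j\le l\le N$,
\[
\Big|\frac{\ell_l(x)}{\tilde\nu W_l}-\varepsilon^2\Big|\le(2+\varepsilon)\delta\le\frac{\tau\varepsilon^2}2 .
\]
Thus $\ell_j>0$. Since $(1-\tau)(1+\tau/2)\le1-\tau/2$, we also have $\ell_l\le\ell_j$ for $l>j$. On this set, therefore,
\begin{equation}\label{eq:trunc}
\varphi_\omega=\max\{\Gamma,F+\ell_1,\dots,F+\ell_j\}.
\end{equation}
For $i>j$, Lemma~\ref{lem:profile}(ii) gives $H(s_i)-\frac\mu2s_i^2+\tilde\nu s_i=\frac\mu2$. By \eqref{eq:coord}, each piece with $l\le j$ can then be written as
\begin{align*}
F+\ell_l={}&\tfrac\mu2\|x\|^2+\tfrac\mu2W_{j+1}+\sum_{i\le j}t_i^2\big(H(s_i)-\tfrac\mu2s_i^2\big)\\
&+\tilde\nu\Big[\sum_{i=l}^jt_i^2s_i-W_l\big((1+\varepsilon)s_l-\varepsilon^2\big)\Big].
\end{align*}
This expression involves $\omega$ only through $\omega_{\le j}$. Substituting it into \eqref{eq:trunc} defines $\Phi_{j,\omega}$.

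Hence $(\varphi_\omega)$ is a $(2,\delta)$-chain, and Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\begin{remark}[Dimension]
With the polynomial choice, Bertrand's postulate allows $d\le64n^5/(\zeta^2\delta^4)$. Taking $1-\tau=(1-\zeta/N)(1-\nu^2/\Lambda^2)$ gives the lower bound $(1-\zeta)^2(1-\nu^2/\Lambda^2)^N$. For fixed $\mu,\sigma,L$, the dimension is then polynomial in $N$ and $1/\zeta$. Restricting all functions to the linear span of $\X$ preserves admissibility and the lower bound, so $\X$ may be assumed to have nonempty interior.
\end{remark}

\subsection{The lower bound without constraints}
\begin{theorem}\label{thm:unc}
Let $\sigma\ge0$, $N\ge1$ and $\zeta,\tau\in(0,1)$, and suppose $1-\tau<(1-\gamma)^2$, where $\gamma$ may have either sign. There is a dimension $d$ with the following property. For every $N$-query algorithm, some $\varphi$ admissible on $\R^d$ under both \AD\ and \BG\ has $\varphi^*=0$, $\dist(0,\X^*)=1$ and $\E\dist^2(\hat x,\X^*)\ge(1-\zeta)(1-\tau)^N$.
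\end{theorem}
\begin{proof}
Put $b=L/(L+\sigma)$ and $\mu_0=\sigma b$. The hypothesis on $\tau$ is equivalent to
\[
a:=\tau L+(1-\tau)\mu_0-\mu>0 .
\]
Let $A$ and $T_0$ be the $C^1$ piecewise quadratic functions that vanish together with their derivatives at $s=1$, have second derivative $\mu$ outside $[0,1]$, and satisfy
\[
A''=L\ \text{ on }(0,1),\qquad T_0''=-\sigma\ \text{ on }(0,b),\qquad T_0''=L\ \text{ on }(b,1).
\]
Integration gives $A(0)=L/2$, $T_0'(0)=0$ and $T_0(0)=\mu_0/2$. Both functions are nonincreasing up to $s=1$ and increasing afterwards, hence nonnegative. For $0<\delta<b$, let
\[
T(s)=T_0(s)+\tfrac{\mu+\sigma}2\big(s_+^2-(s-\delta)_+^2\big).
\]
Then $T\ge0$, $-\sigma\le T''\le L$, and $T(s)=\frac{\mu_0}2+\frac\mu2s^2$ for $s\le\delta$. Also $T(1)\le c^2$, where $c=\sqrt{(\mu+\sigma)\delta}$. For $1\le j\le N$ define
\[
P_j(x)=\tfrac\mu2\|x_\perp\|^2+\tfrac\mu2\sum_{i<j}t_i^2(1-s_i)^2+t_j^2A(s_j)+\sum_{i>j}t_i^2T(s_i).
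\]
With $\chi(u)=(\sqrt u-c)_+^2$, $Q(x)=\frac\mu2\|x-x^*_\omega\|^2$ and $\Gamma(x)=\frac L2(\|x\|-1)_+^2$, set
\[
\varphi_\omega=\max\{\Gamma,\ Q,\ \chi\circ P_1,\dots,\chi\circ P_N\}.
\]

\noindent\emph{Admissibility.} Each $P_j$ is $\sigma$-weakly convex, has $P_j(x^*_\omega)\le c^2$, and satisfies $\|\nabla P_j\|^2\le2LP_j$ by \eqref{eq:self}. The function $\chi$ is convex and $C^1$ on $[0,\infty)$, with $0\le\chi'\le1$ and $u\chi'(u)^2=\chi(u)$. The tangent inequality for $\chi$, combined with \eqref{eq:wc} for $P_j$, shows that $\chi\circ P_j$ is $\sigma$-weakly convex. So every piece $\psi$ of $\varphi_\omega$ is $C^1$ and $\sigma$-weakly convex, vanishes at $x^*_\omega$, and satisfies $\|\nabla\psi\|^2\le2L\psi$. Together with $\varphi_\omega\ge Q$, this gives \eqref{eq:QG} and \BG. Proposition~\ref{prop:upper} gives \AD.

\smallskip\noindent\emph{Property {\rm(C1)}.} In the rest of the proof, constants are independent of $\delta$, $p$ and $\omega$. Each of $A(s)$, $T(s)$ and $\frac\mu2(1-s)^2$ is at most $\frac\mu2s^2+C_1(1+|s|)$. By \eqref{eq:coord} and the Cauchy--Schwarz inequality, $Q$ and all $P_j$ are at most $\frac\mu2\|x\|^2+C_1(1+\|x\|)$. Since $\chi(u)\le u$ and $L>\mu$, there is $B_0\ge1$ such that $\varphi_\omega=\Gamma$ when $\|x\|>B_0$. So (C1) holds with $B=B_0/\min_it_i$.

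\smallskip\noindent\emph{Property {\rm(C2)}.} Work on the open set where $\|x\|<B+1$ and $|s_i|<\delta$ for all $i\ge j$. For $j\le l\le N$, we have $P_l-Q=\frac a2W_l+O(\delta)$ and $0\le P_l-\chi(P_l)\le2c\sqrt{P_l}=O(\sqrt\delta)$. Hence
\[
\chi(P_l)-Q=\tfrac a2W_l+O(\sqrt\delta).
\]
The weights $W_l$ are positive and strictly decreasing. For small enough $\delta$, it follows that $\varphi_\omega=\max\{\Gamma,\chi\circ P_1,\dots,\chi\circ P_j\}$ on this set. There, $T(s_i)-\frac\mu2s_i^2=\frac{\mu_0}2$ for $i>j$. By \eqref{eq:coord}, the remaining pieces can be expressed through $\|x\|$ and $s_1,\dots,s_j$ alone. This proves (C2).

Fix such a $\delta$, take $p$ large, and apply Lemma~\ref{lem:chain}.
\end{proof}

\subsection{The exact minimax rates}
For either condition, define
\[
\mathcal E_N^{\rm con}=\sup_{d,\ \X\subseteq\R^d,\ x^0\in\X}\ \ \inf_{\text{$N$-query algorithms}}\ \ \sup_\varphi\ \E\dist^2(\hat x,\X^*).
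\]
Here $\X$ is closed and convex, and $\varphi$ ranges over the admissible functions with $\dist(x^0,\X^*)\le1$. Define $\mathcal E_N^{\rm unc}$ in the same way with $\X=\R^d$.

\begin{theorem}\label{thm:main}
Let $0<\mu<L$, $\sigma\ge0$ and $N\ge1$. If $\gamma>0$, then
\[
\mathcal E_N^{\rm unc}=(1-\gamma)^{2N},\qquad
\mathcal E_N^{\rm con}=\begin{cases}(1-\gamma^2)^N&\text{under \AD},\\(1-\gamma^2L/\mu)^N&\text{under \BG}.\end{cases}
\]
If $\gamma\le0$, then $\mathcal E_N^{\rm unc}=\mathcal E_N^{\rm con}=1$. The formulas for $\mathcal E_N^{\rm con}$ also hold when $-\mu\le\sigma<0$.
\end{theorem}
\begin{proof}
For $\gamma>0$, the upper bounds are Theorem~\ref{thm:up}. The lower bounds follow from Theorems~\ref{thm:con} and~\ref{thm:unc} by letting $\zeta\downarrow0$ and letting $\tau$ decrease to the end of its range. Note that $\sigma<0$ implies $\gamma>0$. For $\gamma\le0$, Theorem~\ref{thm:unc} permits $\tau\downarrow0$, while returning $x^0$ has error at most one.
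\end{proof}

\begin{remark}[Composite problems]
The same values, with $\sigma=\rho+\eta$, are exact for \eqref{eq:P} when $r$ is fully known and only $f$ is accessed by the oracle. For the upper bounds, run Proj-SubGrad on $f+r$. For the lower bounds, take $r=-\frac\eta2\|\cdot\|^2$ and $f=\varphi_\omega-r$.
\end{remark}

\begin{remark}[Strong convexity]
For $\sigma=-\mu$ we have $\gamma=\mu/L$. The constrained factor under \AD\ is then $1-\mu^2/L^2$, which equals the factor for the nonconvex class of \cite{GGIM} with secant constant $\mu$. On the worst $\X$, strong convexity is thus worth no more than the secant inequality that it implies.
\end{remark}

The separation persists without quadratic growth. Let $\varphi$ be convex and satisfy \AD\ on $\X$, with $\dist(x^0,\X^*)\le1$. The proof of Proposition~\ref{prop:upper} does not use \eqref{eq:QG}, so $\varphi-\varphi^*\le\frac L2\dist^2(\cdot,\X^*)$ on $\X$. When $\X=\R^d$, \cite[Theorem 2.1]{GTD} shows that $N$ subgradient steps of size $1/L$, followed by averaging, then give an objective gap at most $L/(2(N+1))$.

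\begin{corollary}[Convex problems without quadratic growth]
For this class and any closed convex $\X$, Proj-SubGrad with $\alpha=1/(L\sqrt N)$ satisfies $\min_{k<N}\varphi(x^k)-\varphi^*\le L/\sqrt N$. Conversely, for each $N\ge1$ there are a polytope $\X$ and a point $x^0\in\X$ on which every $N$-query algorithm with feasible output has worst-case expected gap at least $L/(5\sqrt{N+1})$.
\end{corollary}
\begin{proof}
With $D_k=\dist(x^k,\X^*)$, convexity and \AD\ give
\[
D_{k+1}^2\le(1+1/N)D_k^2-2\alpha[\varphi(x^k)-\varphi^*].
\]
Multiply by $(1+1/N)^{-k-1}$ and sum over $0\le k<N$. These weights add up to $N(1-(1+1/N)^{-N})\ge N/2$, which gives the upper bound.

For the lower bound, take $\sigma=0$, $\gamma=(N+1)^{-1/2}$ and $\mu=L\gamma(2-\gamma)$. These values are consistent with the definition of $\gamma$. Since $(1-\gamma^2)^N>1/e$, Theorem~\ref{thm:con} with suitable $\tau$ and $\zeta$ gives $\E\dist^2(\hat x,\X^*)\ge1/e$. By \eqref{eq:QG}, the expected gap is at least $\mu/(2e)\ge L\gamma/5$.
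\end{proof}

\section{Extension to stochastic subgradients}\label{sec:sto}
Theorem 5.3 of \cite{ZZZ} gives linear convergence under second-moment versions of the two bounds. The constrained rates above remain exact under such bounds.

\begin{corollary}
Let $\varphi$ be $\sigma$-weakly convex and satisfy \eqref{eq:QG}, and let $\gamma>0$. Suppose that at each $x\in\X$ an oracle returns a fresh sample $g(x,\xi)$ with $\E g(x,\xi)\in\partial\varphi(x)$. Suppose also that one of the bounds
\[
\E\|g(x,\xi)\|^2\le L^2\dist^2(x,\X^*),\qquad\E\|g(x,\xi)\|^2\le2L[\varphi(x)-\varphi^*]
\]
holds throughout $\X$, and put $\Lambda=L$ or $\Lambda=\sqrt{L\mu}$, respectively. Then Proj-SubGrad with these samples and $\alpha=\nu/\Lambda^2$ satisfies
\[
\E\dist^2(x^N,\X^*)\le(1-\nu^2/\Lambda^2)^N\dist^2(x^0,\X^*).
\]
No $N$-query algorithm has a smaller factor uniformly over all dimensions, sets $\X$, functions and oracles of this kind.
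\end{corollary}
\begin{proof}
By Jensen's inequality, the mean subgradient satisfies \AD\ or \BG. The proof of Proposition~\ref{prop:upper} needs only one such subgradient at each point of $\X$. So Lemma~\ref{lem:loc}(ii) holds for the mean, while Lemma~\ref{lem:loc}(i) holds for the second moment. Taking conditional expectations in the proof of Theorem~\ref{thm:up}(i) gives the rate. Noiseless oracles are a special case, so Theorem~\ref{thm:con} gives optimality.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Draw $\omega$ uniformly from $\Omega$. By averaging over the random seed, it suffices to prove the bound in expectation over $\omega$ for a deterministic algorithm. Extend the algorithm arbitrarily to answer sequences on which it is undefined.

Consider a simulated run with queries $y^1,\dots,y^N$ and output $\hat y$. The query $y^j$ is answered with the germ of $\Gamma$ if $y^j\notin\K_B$, and with the germ of $\Phi_{j,\omega}$ otherwise. By induction, $y^j$ depends only on $\omega_{\le j-1}$, and $\hat y$ depends only on $\omega_{\le N}$.

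Let $\mathcal B$ be the event that $y^j\in\K_B$ and $|s_i(y^j)|\ge\delta$ for some $j\le N$ and $i\ge j$. Fix such a pair $(i,j)$ and condition on $\omega_{\le i-1}$. This fixes $y^j$. By (V1), $v_i(\omega)$ is then uniform over $p$ orthonormal vectors in $E_i$. If $y^j\in\K_B$, Bessel's inequality shows that at most $B^2/\delta^2$ of these vectors $v$ satisfy $|\ip{y^j}v|\ge\delta t_i$. Hence
\[
\mathbb P(\mathcal B)\le\frac{NnB^2}{p\delta^2}.
\]
Outside $\mathcal B$, properties (C1) and (C2) show that every simulated answer is the germ of $\varphi_\omega$. By induction the real run coincides with the simulated one, and $\hat x=\hat y$.

Choose a unit vector $u\in E_n$, depending only on $\omega_{\le N}$, such that $\hat y_{[n]}\in\R u$. Then
\[
\|\hat y-x^*_\omega\|^2\ge\dist^2(t_nv_n(\omega),\R u)=W_n\big(1-\ip u{v_n(\omega)}^2\big).
\]
By (V1) and Bessel's inequality, $\E\ip u{v_n(\omega)}^2\le1/p$. Therefore
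\[
\E\|\hat x-x^*_\omega\|^2\ge W_n\Big(1-\frac1p-\frac{NnB^2}{p\delta^2}\Big)\ge W_n\Big(1-\frac{n^2B^2}{p\delta^2}\Big)\ge(1-\zeta)(1-\tau)^N .
\]

\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}
Define $b>0$ by $(L+\sigma)b^2=L-\mu+(\mu+\sigma)\delta^2$. Then $b^2$ is a convex combination of $1$ and $\delta^2$, with positive weight on $1$. So $\delta<b\le1$, and also $b\ge\theta$. Let $H$ be the $C^1$ function with $H(1)=H'(1)=0$ and
\[
H''=\mu\ \text{ on }(-\infty,\delta),\qquad H''=-\sigma\ \text{ on }(\delta,b),\qquad H''=L\ \text{ on }(b,\infty).
\]
This gives (i). Integration yields
\begin{gather*}
2H(0)=2\int_0^1sH''(s)\,ds=L+(\mu+\sigma)\delta^2-(L+\sigma)b^2=\mu,\\
\tilde\nu:=-H'(0)=\int_0^1H''(s)\,ds=L-(L+\sigma)b+(\mu+\sigma)\delta,
\end{gather*}
which proves (ii). Since $(L+\sigma)(b^2-\theta^2)=(\mu+\sigma)\delta^2$,
\[
\tilde\nu-\nu=(\mu+\sigma)\,\delta\Big(1-\frac\delta{b+\theta}\Big)\in[0,(\mu+\sigma)\delta].
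\]
The function $H(s)-\frac\mu2(1-s)^2$ equals $\frac{L-\mu}2(1-s)^2\ge0$ for $s\ge b$. It is concave on $[0,b]$ and vanishes at $0$, so it is nonnegative there too. This proves (iii), and shows that $H\ge0$ on $[0,\infty)$. For $s<0$, nonnegativity follows from (ii) and $\tilde\nu>0$. Finally, (iv) follows from \eqref{eq:self} and from $H(s)\le\frac L2(1-s)^2$, which holds because $H''\le L$.

\end{document}
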